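# An Exact Step Size Criterion for the Inexact Inertial Proximal Algorithm up to Critical Inertia

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns the inertial proximal algorithm for a maximal monotone operator, with inertial parameters $0\le\alpha_n\le\alpha<1$, arbitrary step sizes $\lambda_n>0$ and summable errors. Suppose that the amounts by which $\alpha_n$ exceeds $1/3$ are square summable, as is the case for every sequence in $[0,1/3]$. We prove that weak convergence to a zero holds for all operators having a zero, all starting points and all summable errors if and only if
$$\sum_n\big[\,|1-3\alpha_n|\lambda_{n+1}^2+\lambda_n^4+(\lambda_{n+1}-\lambda_n)^2\big]=+\infty .$$
For nonincreasing $\alpha_n$, the assumption on the excess over $1/3$ cannot be weakened. Sufficiency comes from a more general theorem, which contains the weak convergence theorem of Khatibzadeh and Ranjbar (2015) and removes two of its hypotheses. The criterion also extends results of Brézis and Lions (1978) and of Alvarez and Attouch (2001).

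*Key Words:* Inertial proximal algorithm, Maximal monotone operator, Critical inertia, Vanishing step sizes, Weak convergence.

*Mathematics Subject Classification:* Primary 47H05; Secondary 47J25, 65K10.

## 1 Introduction and preliminaries

Throughout, $H$ is a real Hilbert space, $(\cdot,\cdot)$ and $|\cdot|$ are its inner product and norm, and $\rightharpoonup$ stands for weak convergence. We consider a maximal monotone operator $A\subset H\times H$ with resolvents $J_\lambda=(I+\lambda A)^{-1}$. For real $t$ we write $t^\pm=\max\{\pm t,0\}$. The inexact inertial proximal algorithm for finding a zero of $A$ is
$$u_{n+1}=J_{\lambda_{n+1}}\big(u_n+\alpha_n(u_n-u_{n-1})+e_n\big),\quad n\ge1,\qquad u_0,u_1\in H,\tag{1.1}$$
where $\lambda_n>0$ and $e_n\in H$. Following [9], we use the labels

- $(\alpha_1)$ there is $\alpha\in\,]0,1[$ with $0\le\alpha_n\le\alpha$ for all $n$;
- $(\alpha_2)$ $\sum_n\alpha_n|u_n-u_{n-1}|^2<+\infty$;
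- $(E_1)$ $\sum_n|e_n|<+\infty$;
- $(\Lambda_1)$ $\sum_n\lambda_n=+\infty$;
- $(\Lambda_2)$ $\sum_n\lambda_n^2=+\infty$.

For $\alpha_n\equiv0$, (1.1) is the proximal point algorithm [14]. When $A^{-1}(0)\neq\emptyset$, Brézis and Lions [4] proved its weak convergence under $(\Lambda_2)$ and $(E_1)$; see [6] for recent rates. Alvarez and Attouch [1] treated the exact inertial algorithm with $\inf_n\lambda_n>0$. They proved weak convergence under $(\alpha_1)$ and $(\alpha_2)$, and showed that $(\alpha_2)$ is automatic if $\alpha_n$ is nondecreasing with $\sup_n\alpha_n<1/3$. They also asked for a general theory of the choice of the parameters.

Khatibzadeh and Ranjbar [9, Theorem 3.5] allowed errors and vanishing steps. They proved that a bounded sequence generated by (1.1) converges weakly to a zero of $A$ under $(\alpha_1)$, $(\alpha_2)$, $(E_1)$, $(\Lambda_2)$ and
$$\sum_n\frac{\alpha_n^2|u_n-u_{n-1}|^2}{\lambda_{n+1}^2}<+\infty,\qquad\sum_n\frac{|e_n|^2}{\lambda_{n+1}^2}<+\infty.\tag{1.2}$$
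Conditions that do not involve the iterates were later given for relaxed and perturbed schemes in [2, 3, 7, 11]. In particular, Cortild and Peypouquet [7] allow summable errors without assuming boundedness or $(\alpha_2)$. For (1.1) with constant inertia, these conditions require inertia strictly below $1/3$. The corresponding weak convergence results for resolvents use steps bounded away from zero.

Our aim is to determine exactly which steps may be used, in a range of inertia that includes the critical value $1/3$.

**Definition 1.1.** The parameters $\{\alpha_n\},\{\lambda_n\}$ are *admissible* if the sequence (1.1) converges weakly to a zero of $A$ for every $H$, every maximal monotone $A$ with $A^{-1}(0)\ne\emptyset$, all $u_0,u_1$, and all errors satisfying $(E_1)$.

Under $(\alpha_1)$ and $\sum_n((\alpha_n-\frac13)^+)^2<+\infty$, we show that admissibility is equivalent to
$$(\Lambda_3)\qquad\sum_n\big[\,|1-3\alpha_n|\lambda_{n+1}^2+\lambda_n^4+(\lambda_{n+1}-\lambda_n)^2\big]=+\infty .$$
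No monotonicity of the parameters and no bound on the steps or their ratios is assumed. If $\sup_n\alpha_n<1/3$, then $(\Lambda_3)$ is the Brézis–Lions condition. At $\alpha_n\equiv1/3$ it is different. The steps $n^{-s}$ are then admissible exactly when $s\le1/4$, whereas the smaller but oscillating steps $(2+(-1)^n)/\sqrt n$ are admissible.

Section 2 contains the basic estimates and an ergodic theorem. Section 3 proves the main weak convergence theorem, which contains [9, Theorem 3.5] without (1.2). In Section 4 we prove the criterion for admissibility, for a larger class of inertial parameters than the one just described, and examine its sharpness. Section 5 deals with subdifferentials and strong convergence.

We now fix the notation and collect some elementary lemmas. Conditions $(\alpha_1)$ and $(E_1)$ are in force in the rest of the paper.

**Notation 1.2.** We write $\Delta x_n=x_n-x_{n-1}$ and $\Delta^2x_n=\Delta x_n-\Delta x_{n-1}$. Put $b=\alpha/(1-\alpha)$ and
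$$\beta_n=\sum_{k\ge n}\alpha_n\alpha_{n+1}\cdots\alpha_k,\qquad\text{so that}\qquad 0\le\beta_n=\alpha_n(1+\beta_{n+1})\le\frac{\alpha_n}{1-\alpha}\le b .$$
The numbers $1+\beta_n$ are the weights used by Attouch and Cabot [3]. For $n\ge2$ let
$$\kappa_n=\beta_{n-1}+\beta_n-1,\quad \nu_n=\frac{\lambda_n}{1-\alpha_{n-1}},\quad h_n=(1+\beta_n)\lambda_n,\quad f_n=(1+\beta_n)e_{n-1}.$$
Then $\kappa_n$ is bounded, $\sum_n|f_n|<+\infty$, and both $\nu_n$ and $h_n$ lie in $[\lambda_n,\lambda_n/(1-\alpha)]$. For a sequence $x$ put
$$\begin{aligned}
Lx_n&=(1+\beta_n)\Delta x_n-\beta_{n-1}\Delta x_{n-1}=(1+\beta_n)(\Delta x_n-\alpha_{n-1}\Delta x_{n-1}),\\
Q_n(x)&=(1+\beta_n)|x_n|^2-\beta_n|x_{n-1}|^2+2\beta_n|\Delta x_n|^2,\\
D_n(x)&=|\kappa_n||\Delta x_n|^2+\beta_{n-1}|\Delta^2x_n|^2 .
\end{aligned}$$
Expanding $|x_{n-1}|^2$ gives
$$Q_n(x)=|x_n|^2+2\beta_n(x_n,\Delta x_n)+\beta_n|\Delta x_n|^2.\tag{1.3}$$
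For $n\ge2$, (1.1) determines $v_n\in Au_n$ with
$$\Delta u_n=\alpha_{n-1}\Delta u_{n-1}-\lambda_nv_n+e_{n-1},\qquad\text{that is,}\qquad Lu_n=-h_nv_n+f_n.\tag{1.4}$$
We shall use the conditions
$$(K_1)\quad\sum_n(\kappa_n^+)^2<+\infty,\qquad\qquad(K_2)\quad\sum_n\kappa_n^+|\Delta u_n|^2<+\infty .$$
If $\alpha_n\le1/3$ for all $n$, then $\beta_n\le1/2$ and $\kappa_n^+=0$, so both hold.

For $\alpha_n\equiv1/3$, the next lemma is the classical $G$-stability identity for the two-step backward differentiation formula; see Dahlquist [8].

**Lemma 1.3.** *For every sequence $x$ in $H$ and $n\ge2$,*
$$2(Lx_n,x_n)=Q_n(x)-Q_{n-1}(x)-\kappa_n|\Delta x_n|^2+\beta_{n-1}|\Delta^2x_n|^2 .$$

*Proof.* We have
$$\begin{aligned}2(\Delta x_n,x_n)&=|x_n|^2-|x_{n-1}|^2+|\Delta x_n|^2,\\
2(\Delta x_{n-1},x_n)&=|x_{n-1}|^2-|x_{n-2}|^2+2|\Delta x_{n-1}|^2+|\Delta x_n|^2-|\Delta^2x_n|^2.\end{aligned}$$
Multiply these by $1+\beta_n$ and $-\beta_{n-1}$, respectively, and add. $\square$

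**Lemma 1.4.** *For $n\ge3$,*
$$|\Delta^2x_n|^2\le\frac{28}{1-\alpha}\big(D_{n-1}(x)+D_n(x)+D_{n+1}(x)\big).$$

*Proof.* Let $c=(1-\alpha)/7$. The claim is clear if $\beta_{n-1}\ge c$, so assume $\beta_{n-1}<c$. Then $\kappa_{n-1}\le\alpha(1+c)+c-1\le-c$, and hence $c|\Delta x_{n-1}|^2\le D_{n-1}(x)$.

If $|\kappa_n|\ge c$, then $c|\Delta x_n|^2\le D_n(x)$. Otherwise $\beta_n>1-2c\ge c$. Since $1+\beta_{n+1}\ge\beta_n/\alpha\ge(2-\alpha)\beta_n$, we then have
$$\kappa_{n+1}\ge(3-\alpha)(1-2c)-2\ge c.$$
In this case $\Delta x_n=\Delta x_{n+1}-\Delta^2x_{n+1}$ gives $c|\Delta x_n|^2\le2D_{n+1}(x)$. In both cases the claim follows from $|\Delta^2x_n|^2\le2|\Delta x_n|^2+2|\Delta x_{n-1}|^2$. $\square$

The following is a discrete Gagliardo–Nirenberg inequality.

**Lemma 1.5.** *If $M\ge3$ and $|x_n|\le U$ for $1\le n\le M$, then*
$$\sum_{n=2}^M|\Delta x_n|^4\le32U^4+9U^2\sum_{n=3}^M|\Delta^2x_n|^2 .$$

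*Proof.* Denote the two sums by $X$ and $Y$, and let $g_n=|\Delta x_n|^2\Delta x_n$. The identity
$$2(|p|^2p-|q|^2q)=(|p|^2+|q|^2)(p-q)+(p-q,p+q)(p+q)$$
gives $|\Delta g_n|\le\frac32(|\Delta x_n|^2+|\Delta x_{n-1}|^2)|\Delta^2x_n|$. Summation by parts yields
$$X=(g_M,x_M)-(g_2,x_1)-\sum_{n=3}^M(\Delta g_n,x_{n-1})\le16U^4+3U\sqrt{XY}.$$
Now use $3U\sqrt{XY}\le\frac12X+\frac92U^2Y$. $\square$

**Lemma 1.6.** *If nonnegative numbers satisfy $x_n\le\alpha x_{n-1}+y_n$ for $m<n\le M$, then*
$$(1-\alpha)\Big(\sum_{n=m}^Mx_n^2\Big)^{1/2}\le x_m+\Big(\sum_{n=m+1}^My_n^2\Big)^{1/2}.$$

This follows from the triangle inequality in $\ell^2$.

**Lemma 1.7.** [13] *Let $F\subset H$ be nonempty. If $\lim_n|x_n-p|$ exists for each $p\in F$ and all weak cluster points of $\{x_n\}$ lie in $F$, then $x_n$ converges weakly to a point of $F$.*

## 2 Boundedness, Basic Estimates and an Ergodic Theorem

We first show that $(K_1)$, which concerns only the parameters, implies $(K_2)$ when $A$ has a zero. By Lemma 1.3 and (1.4), for every $x\in H$,
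$$Q_n(u-x)-Q_{n-1}(u-x)+D_n(u)+2h_n(v_n,u_n-x)=2\kappa_n^+|\Delta u_n|^2+2(f_n,u_n-x).\tag{2.1}$$

**Proposition 2.1.** *Let $\{u_n\}$ be given by (1.1) under $(\alpha_1)$ and $(E_1)$. Let $p\in A^{-1}(0)$, and put $r_n=(v_n,u_n-p)\ge0$.*

*(a) $(K_1)$ implies $(K_2)$.*

*(b) If $(K_2)$ holds, then $\{u_n\}$ is bounded, $\lim_n|u_n-p|$ exists, and*
$$\sum_n\big(|\kappa_n||\Delta u_n|^2+|\Delta^2u_n|^2+|\Delta u_n|^4+h_nr_n\big)<+\infty .\tag{2.2}$$

*Proof.* Put $P_M=\sum_{n=2}^M\kappa_n^+|\Delta u_n|^2$ and $U_M=\max_{0\le n\le M}|u_n-p|$. Below, $C$ denotes constants independent of $M$ and $N$. Summing (2.1) with $x=p$ gives
$$Q_m(u-p)+\sum_{n=2}^m\big(D_n(u)+2h_nr_n\big)\le C+2P_M+CU_M\qquad(1\le m\le M).$$
If the maximum $U_M$ is attained at some $m\ge1$, then $Q_m(u-p)\ge U_M^2$. Otherwise $U_M=|u_0-p|$. In either case $U_M^2\le C(1+P_M)$. Since $Q_M(u-p)\ge-bU_M^2$, it follows that
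$$\sum_{n=2}^M\big(D_n(u)+h_nr_n\big)\le C(1+P_M).$$
Apply Lemma 1.4 for $n<M$, use $|\Delta^2u_M|\le4U_M$, and then apply Lemma 1.5. We obtain
$$\sum_{n=3}^M|\Delta^2u_n|^2\le C(1+P_M),\qquad\sum_{n=2}^M|\Delta u_n|^4\le C(1+P_M)^2 .$$

To prove (a), note that for $M>N$ the Cauchy–Schwarz inequality gives
$$P_M\le P_N+C\Big(\sum_{n>N}(\kappa_n^+)^2\Big)^{1/2}(1+P_M).$$
Choose $N$ so that the coefficient of $1+P_M$ is at most $1/2$. Then $P_M$ is bounded.

Under $(K_2)$, the estimates above give boundedness and (2.2). By (2.1), $Q_n(u-p)$ has absolutely summable increments and therefore converges. Since $\Delta u_n\to0$, (1.3) shows that $|u_n-p|$ converges. $\square$

**Theorem 2.2.** *Assume $(\alpha_1)$, $(E_1)$, $(K_2)$ and $(\Lambda_1)$. Then $\{u_n\}$ is bounded if and only if $A^{-1}(0)\ne\emptyset$. In that case $w_n=(\sum_{k=2}^nh_k)^{-1}\sum_{k=2}^nh_ku_k$ converges weakly to a zero of $A$.*

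*Proof.* One implication is in Proposition 2.1. For the rest we use the averaging argument of [9, Section 2]. Let $\{u_n\}$ be bounded and $[x,y]\in A$. Since $(v_n,u_n-x)\ge(y,u_n-x)$, (2.1) shows that $\sum_{k=2}^nh_k(y,u_k-x)$ is bounded above. By $(\Lambda_1)$, every weak cluster point $q$ of $\{w_n\}$ satisfies $(y,q-x)\le0$. Maximality gives $0\in Aq$.

If $q,q'$ are two such points, then $\lim_n(u_n,q-q')$ exists by Proposition 2.1. This limit equals both $(q,q-q')$ and $(q',q-q')$, so $q=q'$. $\square$

## 3 Weak Convergence with Arbitrary Step Sizes

In [9], conditions (1.2) serve to make $|v_n|$ almost nonincreasing. We instead control the distance from $u_n$ to an average of the previous iterates. The average is defined through $L$ itself, which is why no regularity of the steps is needed. The idea of combining monotonicity inequalities by means of a nonnegative kernel comes from the multiplier methods of Zames and Falb [15] and of Nevanlinna and Odeh [12].

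Up to the end of Proposition 3.4 we assume $(K_2)$ and $A^{-1}(0)\neq\emptyset$. After a translation, $0\in A^{-1}(0)$. Put
$$U=\sup_n|u_n|,\qquad r_n=(v_n,u_n),\qquad\rho_n=|u_n-J_1u_n|.$$
Since $u_n=J_1(u_n+v_n)$, we have $\rho_n\le|v_n|$.

**Lemma 3.1.** *Let $a_1=0$ and $a_n=\alpha a_{n-1}+\lambda_n|v_n|$. Then $\sum_na_n^4<+\infty$. Moreover, $\sum_n\sigma_na_n^2<+\infty$ for every bounded nonnegative sequence $\{\sigma_n\}$ with $\sum_n\sigma_n|\Delta u_n|^2<+\infty$, in particular for $\sigma_n=|\kappa_n|$.*

*Proof.* By (1.4), $\lambda_n|v_n|\le2|\Delta u_n|+|\Delta^2u_n|+|e_{n-1}|$. Let $c=2/(1-\alpha)$ and $\xi_n=(a_n-c|\Delta u_n|)^+$. Since $\alpha c+2=c$,
$$\xi_n\le\alpha\xi_{n-1}+(c+1)|\Delta^2u_n|+|e_{n-1}| .$$
By Lemma 1.6 and (2.2), $\xi\in\ell^2$. Both claims follow from $a_n\le c|\Delta u_n|+\xi_n$ and (2.2). $\square$

Fix $2\le N<M$. For a real or $H$-valued sequence $x$, define its average $\bar x$ by
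$$\bar x_{N-1}=\bar x_N=x_N,\qquad L\bar x_n=h_n(x_n-\bar x_n)\quad(N<n\le M).\tag{3.1}$$
This linear recursion has a unique solution. For $N\le n\le M$ it has the form $\bar x_n=\sum_{m=N}^nG_{n,m}x_m$, with real coefficients that depend on $N$ but not on $M$. We set $G_{n,m}=0$ for $m>n$. For $\alpha_n\equiv1/3$ and constant steps, the positivity in the next lemma is known; see, e.g., [10].

**Lemma 3.2.** *Suppose that $4bh_n\le1$ for $N<n\le M$. Then, for indices in $[N,M]$:*

*(a) $G_{n,m}\ge0$ and $\sum_mG_{n,m}=1$.*

*(b) For $m>N$, $G_{n,m}\le2h_m$ and $\sum_{n=N+1}^Mh_nG_{n,m}\le h_m$. Also $\sum_{n=N+1}^Mh_nG_{n,N}\le1$.*

*(c) $G_{n,m}\le2(1+b)G_{k,m}$ whenever $m\le k\le n$.*

*Proof.* Constant sequences equal their averages, so the row sums are $1$. Fix $m$, and let $g$ be the average of the Kronecker sequence $n\mapsto\delta_{nm}$, so that $g_n=G_{n,m}$ for $n\ge N$. With $t_n=(1+\beta_n)g_n-\beta_ng_{n-1}$, (3.1) reads
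$$t_N=g_N=\delta_{Nm},\qquad t_n+h_ng_n=t_{n-1}+h_n\delta_{nm}.\tag{3.2}$$

We prove by induction that $0\le g_n\le2t_n$. This is true for $n=N$. If it is true for $n-1$, then $t_n+h_ng_n\ge g_{n-1}/2\ge0$. Consequently
$$(1+\beta_n+h_n)g_n=(t_n+h_ng_n)+\beta_ng_{n-1}$$
lies between $0$ and $(1+2\beta_n)(t_n+h_ng_n)$. Thus $g_n\ge0$ and $(1+\beta_n-2\beta_nh_n)g_n\le(1+2\beta_n)t_n$. Since $2\beta_nh_n\le1/2$, we get $g_n\le2t_n$.

By (3.2), $t_n$ is nonincreasing for $n\ge m$, and $t_m\le h_m$ if $m>N$. This proves the first bound in (b). The other two follow by summing (3.2) and using $t_M\ge0$. Finally, $g_n\le2t_n\le2t_k\le2(1+b)g_k$ for $m\le k\le n$. $\square$

We apply (3.1) to $u$, $v$ and $r$, and put
$$y_n=u_n-\bar u_n,\qquad z_n=y_n+\bar v_n\qquad(N-1\le n\le M).$$
By (1.4) and (3.1), for $n>N$,
$$L\bar u_n=h_ny_n,\qquad Ly_n=f_n-h_n(v_n+y_n),\qquad Lz_n=f_n-h_nz_n.\tag{3.3}$$
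With $B_{k,m}=(u_k-u_m,v_k-v_m)\ge0$, define
$$S_n=\sum_mG_{n,m}B_{n,m},\qquad T_n=\sum_{m<k}G_{n,k}G_{n,m}B_{k,m}.$$
Expanding the products gives $T_n=\bar r_n-(\bar u_n,\bar v_n)$, as in the transportation formula of [5], and $S_n-T_n=(y_n,v_n-\bar v_n)$. Substituting $\bar v_n=z_n-y_n$ and using (3.3), we obtain
$$\begin{aligned}h_nT_n&=(L\bar u_n,\bar u_n)+h_n\bar r_n-h_n(z_n,\bar u_n),\\ h_n(S_n-T_n)&=-(Ly_n,y_n)+(f_n-h_nz_n,y_n).\end{aligned}\tag{3.4}$$

The next lemma is the main estimate. In it, $\theta=1/(4(1+b))$.

**Lemma 3.3.** *For each $\eta>0$ there are $N_0$ and numbers $\varepsilon_N\to0$ with the following property. If $N_0\le N<M$ and $|v_n|>\eta$ for $N<n\le M$, then Lemma 3.2 applies, and*
$$|y_M|^2+\sum_{n=N+1}^M\Big(h_nS_n+\frac\theta2\beta_{n-1}|\Delta^2\bar u_n|^2\Big)\le8U|v_N|+\varepsilon_N,\tag{3.5}$$
$$\rho_M^2\le U|y_M|+2UG_{M,N}|v_N|+\varepsilon_N.\tag{3.6}$$

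*Proof.* Unmarked sums run over $N<n\le M$. By $o(1)$ we mean a quantity that tends to $0$ as $N\to\infty$, for fixed $\eta$ and uniformly in $M$.

*Step 1: preliminary bounds.* We have $\lambda_n\le a_n/\eta$ for $N<n\le M$, and $a_n\to0$. Hence Lemma 3.2 applies when $N$ is large. In particular $S_n,T_n,\bar r_n\ge0$, $|\bar u_n|\le U$ and $|y_n|\le2U$. By (3.3),
$$\Delta\bar u_n=\alpha_{n-1}\Delta\bar u_{n-1}+\lambda_ny_n,\qquad\Delta\bar u_N=0,\tag{3.7}$$
and induction gives
$$|\Delta\bar u_n|\le2Ua_n/\eta\qquad(N\le n\le M).\tag{3.8}$$

Next, $z_N=v_N$ and $\Delta z_N=\Delta u_N$. The last equation in (3.3) therefore shows that $z_n=\bar x_n$ for $n\ge N$, where
$$x_N=v_N,\qquad x_{N+1}=\frac{f_{N+1}+\beta_N\Delta u_N}{h_{N+1}},\qquad x_m=\frac{f_m}{h_m}\quad(m\ge N+2).$$
Now $\sum h_n|x_n|=o(1)$, $\sum h_nr_n=o(1)$ and $r_N\le U|v_N|$. Lemma 3.2(b) yields
$$\begin{aligned}|z_M|&\le G_{M,N}|v_N|+o(1),&\qquad\sum h_n|z_n|&\le|v_N|+o(1),\\ \bar r_M&\le UG_{M,N}|v_N|+o(1),&\qquad\sum h_n\bar r_n&\le U|v_N|+o(1).\end{aligned}\tag{3.9}$$

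*Step 2: proof of (3.5).* By parts (c) and (b) of Lemma 3.2,
$$\sum h_nT_n=\sum_{N\le m<k\le M}B_{k,m}\sum_{n=k}^Mh_nG_{n,k}G_{n,m}\le2(1+b)\sum_{N\le m<k\le M}h_kG_{k,m}B_{k,m}.$$
In other words,
$$2\theta\sum h_nT_n\le\sum h_nS_n.\tag{3.10}$$
It follows that
$$\sum h_nS_n\le2\sum h_n(S_n-T_n)+2(1-\theta)\sum h_nT_n.$$
Inserting (3.4) and using (3.9), we get
$$\sum h_nS_n+2\sum(Ly_n,y_n)\le2(1-\theta)\sum(L\bar u_n,\bar u_n)+8U|v_N|+o(1).\tag{3.11}$$

We evaluate the two sums involving $L$ by Lemma 1.3. By (2.2), (3.8) and Lemma 3.1, the quantities $|\Delta\bar u_M|$, $|\Delta y_M|$ and $\sum|\kappa_n|(|\Delta\bar u_n|^2+|\Delta y_n|^2)$ are $o(1)$. Also $Q_N(y)=\beta_N|\Delta u_N|^2=o(1)$ and $Q_N(\bar u)=|u_N|^2$. Using (1.3), we find
$$\begin{aligned}2\sum(Ly_n,y_n)&=|y_M|^2+\sum\beta_{n-1}|\Delta^2y_n|^2+o(1),\\2\sum(L\bar u_n,\bar u_n)&=|\bar u_M|^2-|u_N|^2+\sum\beta_{n-1}|\Delta^2\bar u_n|^2+o(1).\end{aligned}$$
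Since $\lim_n|u_n|$ exists,
$$|\bar u_M|^2-|u_N|^2\le\sup_{m\ge N}|u_m|^2-|u_N|^2=o(1).$$
Moreover $\sum|\Delta^2u_n|^2=o(1)$, and
$$|\Delta^2y_n|^2\ge\Big(1-\frac\theta2\Big)|\Delta^2\bar u_n|^2-\frac2\theta|\Delta^2u_n|^2 .$$
Substitution in (3.11) gives (3.5).

*Step 3: proof of (3.6).* Let $q=J_1u_M$ and $q^*=u_M-q\in Aq$. Then $|q|\le U$ and $|q^*|=\rho_M$. By monotonicity,
$$0\le\sum_{m=N}^MG_{M,m}(u_m-q,v_m-q^*)=\bar r_M-(q,z_M-y_M)-(q^*-y_M,q^*).$$
Hence $\rho_M^2\le\bar r_M-(q,z_M)+(u_M,y_M)$, and (3.9) gives (3.6). $\square$

**Proposition 3.4.** *(a) If $\liminf_n|v_n|=0$, then $\rho_n\to0$.*

*(b) Suppose that $\liminf_n|v_n|>0$ and that $(\Lambda_1)$ holds. For every large $N$, the sequences defined by (3.1), continued to all $n>N$, satisfy*
$$\sum_{n>N}\big(|\Delta^2\bar u_n|^2+|\Delta y_n|^4+|(Ly_n,y_n)|+h_n\bar r_n\big)<+\infty.\tag{3.12}$$
*If in addition $\liminf_n|y_n|=0$ for every large $N$, then $\rho_n\to0$.*

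*(c) If $\rho_n\to0$, then $u_n$ converges weakly to a zero of $A$.*

*Proof.* (a) Fix $\eta>0$ and let $M$ be large. If $|v_M|\le\eta$, then $\rho_M\le\eta$. Otherwise let $N$ be the last index before $M$ with $|v_N|\le\eta$. Infinitely many indices satisfy this inequality, so $N\to\infty$ as $M\to\infty$. Lemma 3.3 gives
$$\limsup_M\rho_M^2\le\eta^2+U\sqrt{8U\eta}+2U\eta .$$
Let $\eta\to0$.

(b) Fix $0<\eta<\liminf_n|v_n|$. For large $N$, Lemma 3.3 applies to every $M>N$. By (3.5), (3.8) and Lemma 3.1, $\sum_{n>N}D_n(\bar u)<+\infty$. Lemma 1.4, used for $n\ge N+2$, then gives $\Delta^2\bar u\in\ell^2$. By (2.2), (3.8) and Lemma 3.1, $\Delta y\in\ell^4$. By (3.5) and (3.10), $\sum_{n>N}h_n(S_n+T_n)<+\infty$. The remaining two parts of (3.12) now follow from (3.4) and (3.9).

Since $D_n(y)\le2D_n(u)+2D_n(\bar u)$, Lemma 1.3 and (3.12) show that $Q_n(y)$ converges. By (1.3), so does $|y_n|$. Under the additional assumption, therefore, $y_n\to0$.

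Furthermore, Lemma 3.2(c) and (b) give $G_{M,N}\sum_{k=N+1}^Mh_k\le2(1+b)$, so $G_{M,N}\to0$ as $M\to\infty$. By (3.6), $\limsup_M\rho_M^2\le\varepsilon_N$. Let $N\to\infty$.

(c) If $u_{n_j}\rightharpoonup q$, then $J_1u_{n_j}\rightharpoonup q$, while $u_{n_j}-J_1u_{n_j}\in AJ_1u_{n_j}$ tends to $0$ in norm. Since $A$ is demiclosed, $0\in Aq$. Apply Proposition 2.1(b) and Lemma 1.7. $\square$

We can now prove the main convergence theorem.

**Theorem 3.5.** *Let $\{u_n\}$ be generated by (1.1) under $(\alpha_1)$ and $(E_1)$, and suppose that $A^{-1}(0)\ne\emptyset$ or that $\{u_n\}$ is bounded. Assume that some bounded sequence $\sigma_n\ge\kappa_n^+$ satisfies $\sum_n\sigma_n|u_n-u_{n-1}|^2<+\infty$ and*
$$\sum_n\big[(\sigma_n+|\kappa_n|)\nu_n^2+\nu_n^4+(\nu_n-\nu_{n-1})^2\big]=+\infty.\tag{3.13}$$
*Then $|u_n-J_1u_n|\to0$ and $u_n\rightharpoonup p\in A^{-1}(0)$.*

*Proof.* Condition $(K_2)$ holds. So does $(\Lambda_1)$, because $\sum_n\nu_n<+\infty$ would contradict (3.13). By Theorem 2.2, $A$ has a zero, which we take to be $0$. By parts (a) and (c) of Proposition 3.4, we may assume $\liminf_n|v_n|>0$.

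Then $\nu_n\le Ca_n$ for some constant $C$ and all large $n$. Lemma 3.1 gives
$$\sum_n\big[(\sigma_n+|\kappa_n|)\nu_n^2+\nu_n^4\big]<+\infty,$$
so (3.13) forces $\sum_n(\Delta\nu_n)^2=+\infty$.

Fix any large $N$. By (3.7),
$$\nu_ny_n=\Delta\bar u_{n-1}+\frac{\Delta^2\bar u_n}{1-\alpha_{n-1}}\qquad(n>N).$$
By (3.12), the differences $\nu_ny_n-\nu_{n-1}y_{n-1}$ are therefore square summable. So is $\nu_n\Delta y_n$, being a product of two $\ell^4$ sequences. Since
$$(\Delta\nu_n)y_{n-1}=(\nu_ny_n-\nu_{n-1}y_{n-1})-\nu_n\Delta y_n,$$
we obtain $\sum_n(\Delta\nu_n)^2|y_{n-1}|^2<+\infty$. Thus $\liminf_n|y_n|=0$, and parts (b) and (c) of Proposition 3.4 complete the proof. $\square$

**Corollary 3.6.** *Assume $(\alpha_1)$, $(\alpha_2)$, $(E_1)$ and $(\Lambda_2)$. If $A^{-1}(0)\ne\emptyset$ or $\{u_n\}$ is bounded, then $u_n\rightharpoonup p\in A^{-1}(0)$.*

*Proof.* We have $\kappa_n\le\alpha(1+\beta_n)+\beta_n-1\le2\beta_n-(1-\alpha)$. Take $\sigma_n=2\beta_n\le2\alpha_n/(1-\alpha)$. Then $\sigma_n\ge\kappa_n^+$ and $\sigma_n+|\kappa_n|\ge1-\alpha$, so Theorem 3.5 applies. $\square$

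**Remark 3.7.** Corollary 3.6 is [9, Theorem 3.5] with both conditions in (1.2) removed. Its proof also shows that $(\alpha_2)$ implies $(K_2)$.

## 4 A Necessary and Sufficient Condition on the Parameters

In this section we show that, under $(K_1)$, the step condition obtained from Theorem 3.5 is exact. As for the classical proximal point algorithm, the obstruction is a rotation of the plane. We regard $\mathbb C$ as a real Hilbert space. For $\omega>0$, the operator $Ax=i\omega x$ is maximal monotone, and $0$ is its only zero.

**Proposition 4.1.** *Assume $(\alpha_1)$ and*
$$\sum_n\big[(\Delta\nu_n)^2+\nu_n^2(\nu_n^2-\kappa_n)^+\big]<+\infty.\tag{4.1}$$
*Let $Ax=i\omega x$, $e_n\equiv0$ and $u_0=u_1=1$. For all sufficiently small $\omega>0$, the sequence (1.1) does not converge to $0$.*

*Proof.* Since $\kappa_n$ is bounded, (4.1) gives $\nu^*=\sup_n\nu_n<+\infty$. Let $\omega\nu^*\le(1-\alpha)/2$. The constants $C$ below depend only on $\{\alpha_n\}$, $\{\lambda_n\}$ and $\alpha$.

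Suppose that $u_n\to0$. Then $U=\max_n|u_n|\ge1$ is attained at some $m\ge1$, and $Q_m(u)\ge U^2$. From
$$\Delta u_n=\alpha_{n-1}\Delta u_{n-1}-(1-\alpha_{n-1})i\omega\nu_nu_n,\qquad\Delta u_1=0,$$
we get $|\Delta u_n|\le\omega\nu^*U$. Put $s_n=\Delta u_{n-1}+i\omega\nu_nu_n$ for $n\ge2$. Then $|s_n|\le2\omega\nu^*U$ and
$$\Delta u_n=\alpha_{n-1}s_n-i\omega\nu_nu_n,\qquad\Delta^2u_n=-(1-\alpha_{n-1})s_n.\tag{4.2}$$
For $n\ge3$ it follows that $s_n=\alpha_{n-2}s_{n-1}+i\omega(\Delta\nu_n)u_{n-1}+i\omega\nu_n\Delta u_n$. Hence
$$|s_n|\le\alpha|s_{n-1}|+\omega U|\Delta\nu_n|+\omega^2\nu_n^2|u_n|+\omega\nu^*|s_n| .$$
Apply Lemma 1.6 and absorb the last term. With sums over $m<n\le M$, we obtain
$$\sum|s_n|^2\le C\omega^2U^2+C\omega^4\sum\nu_n^4|u_n|^2.\tag{4.3}$$

By (4.2),
$$\tfrac12\omega^2\nu_n^2|u_n|^2-|s_n|^2\le|\Delta u_n|^2\le2\omega^2\nu_n^2|u_n|^2+2|s_n|^2.$$
Since $(Lu_n,u_n)=0$, Lemma 1.3, (4.2) and (4.3) give
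$$\begin{aligned}Q_M(u)-Q_m(u)&=\sum\big(\kappa_n|\Delta u_n|^2-\beta_{n-1}|\Delta^2u_n|^2\big)\\&\ge-C\omega^2U^2+\omega^2\sum\nu_n^2|u_n|^2\big(\tfrac12\kappa_n^+-2\kappa_n^--C\omega^2\nu_n^2\big).\end{aligned}$$
If $C\omega^2\le1/2$, the last bracket is at least $-2(\nu_n^2-\kappa_n)^+$, for either sign of $\kappa_n$. By (4.1), $Q_M(u)\ge(1-C\omega^2)U^2$ for all $M>m$. For small $\omega$ this contradicts $Q_M(u)\to0$. $\square$

**Theorem 4.2.** *Assume $(\alpha_1)$ and $(K_1)$. The parameters are admissible if and only if*
$$(\Lambda_4)\qquad\sum_n\big[\,|\kappa_n|\nu_n^2+\nu_n^4+(\nu_n-\nu_{n-1})^2\big]=+\infty .$$
*If $(\Lambda_4)$ fails, then convergence to a zero already fails for the exact algorithm and a linear operator in $\mathbb R^2$.*

*Proof.* Suppose that $(\Lambda_4)$ holds and $A^{-1}(0)\neq\emptyset$. By Proposition 2.1(a), Theorem 3.5 applies with $\sigma_n=\kappa_n^+$. If $(\Lambda_4)$ fails, then (4.1) holds, and Proposition 4.1 applies. $\square$

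We next derive the explicit criterion announced in the introduction.

**Theorem 4.3.** *Assume $(\alpha_1)$.*

*(a) If $\sum_n((\alpha_n-\frac13)^+)^2<+\infty$, then the parameters are admissible if and only if*
$$(\Lambda_3)\qquad\sum_n\big[\,|1-3\alpha_n|\lambda_{n+1}^2+\lambda_n^4+(\lambda_{n+1}-\lambda_n)^2\big]=+\infty .$$

*(b) If $\{\alpha_n\}$ is nonincreasing and $\sum_n((\alpha_n-\frac13)^+)^2=+\infty$, then there are steps satisfying $(\Lambda_3)$ and $(\Lambda_4)$ for which the parameters are not admissible.*

*Proof.* Put $\gamma_n=\alpha_n-\frac13$. Iterating $\beta_n-\frac12=\frac32\gamma_n+\alpha_n(\beta_{n+1}-\frac12)$ gives
$$\kappa_n=\sum_{j\ge0}c_{n,j}\gamma_{n-1+j},\qquad c_{n,0}=\tfrac32,\qquad0\le c_{n,j}\le3\alpha^{j-1}.\tag{4.4}$$
We also have
$$\nu_n-\tfrac32\lambda_n=\tfrac32\gamma_{n-1}\nu_n.\tag{4.5}$$

(a) Since $\gamma^+\in\ell^2$, the sequence $\xi_n=\sum_jc_{n,j}\gamma^+_{n-1+j}$ belongs to $\ell^2$. By (4.4), $\kappa_n\le\xi_n-\frac32\gamma_{n-1}^-$. This gives $(K_1)$, and also $\frac32|\gamma_{n-1}|\le|\kappa_n|+2\xi_n$. By Theorem 4.2, it remains to show that the series in $(\Lambda_3)$ and $(\Lambda_4)$ converge together.

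Suppose that the series in $(\Lambda_4)$ converges. Then $\sum_n\xi_n\nu_n^2<+\infty$ by the Cauchy–Schwarz inequality, and hence $\sum_n|\gamma_{n-1}|\nu_n^2<+\infty$. By (4.5), $\nu-\frac32\lambda\in\ell^2$, so $\Delta\lambda\in\ell^2$. Since $\lambda_n\le\nu_n$, the series in $(\Lambda_3)$ converges.

Conversely, suppose that the series in $(\Lambda_3)$ converges. Then $\nu\in\ell^4$, and (4.5) gives $\Delta\nu\in\ell^2$. From $\lambda_n^2\le2\lambda_{n+j}^2+2(\lambda_{n+j}-\lambda_n)^2$ we get
$$\sum_n|\gamma_{n-1+j}|\lambda_n^2\le2\sum_n|\gamma_{n-1}|\lambda_n^2+2j^2\sum_n(\Delta\lambda_n)^2\le C(1+j^2).$$
By (4.4), $\sum_n|\kappa_n|\lambda_n^2<+\infty$. Thus the series in $(\Lambda_4)$ converges.

(b) Here $\gamma_n>0$ for all $n$, so $\kappa_n\ge\frac32\gamma_{n-1}>0$ by (4.4). The sequences $\beta_n$ and $\kappa_n$ are nonincreasing. Choose $\lambda_n=(1-\alpha_{n-1})\sqrt{\kappa_n}$. Then $\sum_n\lambda_n^4=+\infty$, which gives $(\Lambda_3)$ and $(\Lambda_4)$. On the other hand, $\nu_n^2=\kappa_n$ and $\nu_n$ is nonincreasing, so (4.1) holds. Apply Proposition 4.1. $\square$

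**Remark 4.4.** Suppose that $(\alpha_1)$ holds and that $\lambda_n=n^{-s}$ with $s\ge0$. Theorem 4.3 gives the following.

- If $\alpha_n=\frac13-n^{-t}$ for large $n$, with $t>0$, the parameters are admissible exactly when $s\le\max\{\frac14,\frac{1-t}2\}$.
- If $\alpha_n\equiv\frac13$, or if $\alpha_n=\frac13+n^{-t}$ for large $n$ with $t>\frac12$, they are admissible exactly when $s\le\frac14$.

In particular, $(\Lambda_2)$ does not suffice at inertia $1/3$.

**Remark 4.5.** Theorem 4.2 also covers inertia that is often far above $1/3$. If $\alpha_n$ alternates between $a$ and $a'$ in $[0,1[$, then
$$\kappa_n\equiv\frac{a+a'+3aa'-1}{1-aa'}.$$
The theorem therefore describes all admissible steps whenever $a+a'+3aa'\le1$. Theorems 4.2 and 4.3 answer the question of Alvarez and Attouch on the choice of parameters, as far as weak convergence under $(\alpha_1)$ and $(K_1)$ is concerned. We do not characterize admissibility when $(K_1)$ fails.

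## 5 Subdifferential Case and Strong Convergence

For subdifferentials, $(\Lambda_1)$ is the only condition needed on the steps. By Remark 3.7, the next theorem contains [9, Theorem 4.3], without its two summability conditions involving $1/\lambda_{n+1}$.

**Theorem 5.1.** *Let $A=\partial\varphi$, where $\varphi$ is proper, convex and lower semicontinuous. Assume $(\alpha_1)$, $(E_1)$, $(\Lambda_1)$ and one of the following:*

*(a) $\varphi$ has a minimizer, and $(K_1)$ or $(K_2)$ holds;*

*(b) $\{u_n\}$ is bounded and $(K_2)$ holds.*

*Then the sequence (1.1) converges weakly to a minimizer of $\varphi$.*

*Proof.* By Proposition 2.1 and Theorem 2.2, in both cases $(K_2)$ holds and a minimizer exists. We may assume that $\varphi(0)=\min\varphi=0$ and, by Proposition 3.4, that $\liminf_n|v_n|>0$.

Fix any large $N$. The subdifferential inequality gives $0\le\varphi(u_m)\le r_m$. By convexity,
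$$-(v_n,y_n)\le\varphi(\bar u_n)-\varphi(u_n)\le\bar r_n .$$
Together with (3.3), this gives
$$h_n|y_n|^2\le|(Ly_n,y_n)|+h_n\bar r_n+2U|f_n| .$$
The right-hand side is summable by (3.12). By $(\Lambda_1)$, $\liminf_n|y_n|=0$, and Proposition 3.4 gives the result. $\square$

**Theorem 5.2.** *Suppose that $J_1$ maps bounded sets to relatively compact sets. Under the hypotheses of Theorem 3.5, $u_n$ converges strongly to a zero of $A$. This applies in particular when $A^{-1}(0)\ne\emptyset$ and $(\alpha_1)$, $(E_1)$, $(K_1)$ and $(\Lambda_4)$ hold.*

*Proof.* By Theorem 3.5, $u_n\rightharpoonup p\in A^{-1}(0)$ and $u_n-J_1u_n\to0$. The sequence $\{J_1u_n\}$ is relatively compact and converges weakly to $p$, so it converges strongly. Hence $u_n\to p$. The last assertion follows from Proposition 2.1(a), with $\sigma_n=\kappa_n^+$. $\square$
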